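# Precision Estimation with Missing Values: When the Global Optimum of MissGlasso Fails and a Local Optimum Succeeds

Claude

*Autonomous unpublished manuscript*

## Abstract

We study MissGlasso, the $\ell_1$-penalized likelihood estimator of a sparse precision matrix from $n$ incomplete samples in dimension $p$. Its lack of guarantees has been attributed to the EM algorithm stopping at a local optimum. We show that in high dimensions the difficulty lies with the global optimum. Assume that values are missing completely at random, that every pair of variables is observed together in a fixed fraction of the samples, and that the true precision matrix is well conditioned with bounded absolute row sums. Suppose first that $p\gg n\log p$, that the graph has order $p$ edges of constant strength, and that each sample has a missing entry, with these entries in different columns. Then every global optimum is inconsistent, whatever the tuning parameter. In contrast, for $n\gg\log p$ and a suitable tuning parameter, every stationary point that obeys the same matrix bounds as the truth is consistent in normalized Frobenius norm. On graphs of subexponential growth, such as chains and lattices, exactly one sufficiently sparse stationary point obeys such bounds. It is a local optimum with error $O(\sqrt{\log p/n})$ in the matrix $L_1$ norm. On these graphs, unmodified EM converges to it from a plug-in start, and also from mean imputation if the missing fraction is below a constant. The results hold for centered Gaussian data and, through normal scores, for Gaussian copula data.

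## 1 Introduction

Sparse precision matrices can be estimated from complete data even when the dimension far exceeds the sample size. Convergence rates are known for the graphical lasso [16, 17] and for CLIME [4], and rank-based methods extend them to the *non-paranormal*, or Gaussian copula, family [10, 11].

With missing values there are two main approaches. The first is likelihood. Städler and Bühlmann [18] defined MissGlasso as the minimizer of the $\ell_1$-penalized negative log-likelihood of the observed entries, and proposed an EM algorithm to compute it. The second builds an estimate of the covariance matrix from pairs of observed entries and plugs it into a complete-data method [7, 9, 12, 15]. Wang, Fazayeli, Chatterjee and Banerjee [19] extended this approach to copulas with their DoPinG estimators.

The guarantees in these papers all concern the second approach. The likelihood can have several modes [14], and [19] names the convergence of EM to a local optimum as the obstacle to a theory of MissGlasso. Later analyses of EM [2, 20, 22] treat missing covariates in regression. They assume a known covariate distribution, a small missing rate and a good starting point. To our knowledge, no high-dimensional guarantee has been published for MissGlasso, either as an estimator or as an algorithm.

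In this paper we show that the estimator and the algorithm behave in opposite ways. Let the true precision matrix be well conditioned with bounded absolute row sums. Let each pair of variables be observed together in a fixed fraction of the samples, which may be arbitrarily small.

1. **The global optimum fails (Theorem 1).** One missing entry per sample, in distinct columns, allows the model to memorize the data. If $p\gg n\log p$ and the graph has order $p$ edges of constant strength, no tuning parameter gives consistency.
2. **Bounded stationary points are accurate (Theorem 2).** On any graph, every stationary point that obeys the same matrix bounds as the truth is consistent in normalized Frobenius norm, for $n\gg\log p$ and a suitable tuning parameter. If both matrices are sufficiently sparse, the rate is that of complete data. Imposing the bounds as constraints repairs the estimator.
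3. **EM finds a good local optimum (Theorem 3).** On graphs of subexponential growth, the sparse bounded stationary point exists, is unique, and has error $O(\sqrt{\log p/n})$ in the matrix $L_1$ norm. EM converges to it from a plug-in start, or from mean imputation when the missing fraction is small. No incoherence condition, side constraint or sample splitting is used.

The contrast between global and local optima recalls normal mixtures [8]. Here, however, the objective is bounded below, and the failure comes from the dimension.

Theorem 2 is in the spirit of the results on local optima in [13] and on sparse local solutions in [23]. Those results rest on restricted strong convexity in the penalized parameter. We instead test stationarity along a path that is nearly straight in the *covariance* matrix, and show that the $\ell_1$ penalty tolerates its curvature. The favorable behavior of Gaussian likelihoods that are linear in the covariance has been used in [1, 24]. Theorem 3 borrows the exponential weights of Combes and Thomas [5] and the decay of inverses of sparse matrices [6].

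Section 2 describes the model and the algorithm, and Section 3 proves the three theorems. Section 4 applies them to the missingness model of [19]. Section 5 concludes.

## 2 Penalized Likelihood with Missing Values

Let $z_1,\dots,z_n$ be independent $N_p(0,\Sigma)$ vectors and let $\Omega=\Sigma^{-1}$. Write $\mathcal S$ for the support of $\Omega$, diagonal included, and $s=|\mathcal S|\ge p$.

In sample $i$ the coordinates in $A_i$ are observed and those in $B_i=A_i^c$ are missing. Let $J_i$ be the diagonal indicator matrix of $B_i$. The pattern is independent of $z_1,\dots,z_n$, and we condition on it. It is arbitrary, except that for some $\gamma>0$,

$$q_{jk}:=\tfrac1n\,|\{i: j,k\in A_i\}|\ \ge\ \gamma\qquad\text{for all } j,k. \tag{1}$$

Put $q_j=q_{jj}$ and $\eta=\sqrt{\log p/n}$. We assume $p\ge2$ and $\log p\le n\le e^p$. The symbol $\mathbb E_n$ denotes the average over $i$.

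For a matrix $U$, we write $\|U\|$ for the spectral norm and $\|U\|_F$ for the Frobenius norm. The norms $\|U\|_1$ and $\|U\|_\infty$ and the absolute value $|U|$ are entrywise. The norm $\|U\|_{L_1}$ is the largest absolute row or column sum. It is submultiplicative and bounds the spectral norm of $|U|$. Also $\|U\|_{1,2}^2=\sum_j(\sum_k|U_{jk}|)^2$ and $\langle U,V\rangle=\operatorname{tr}(U^TV)$. For $M\ge2$ define the compact convex set

$$\mathcal U(M)=\{K=K^T:\ K\succeq I/M,\ \|K\|_{L_1}\le M\}.$$

### 2.1 Scores

In the *Gaussian case* we see $z_{ij}$ for $j\in A_i$, and we set $y_{ij}=z_{ij}$.

In the *copula case* $\Sigma$ is a correlation matrix and we see $x_{ij}$, where $f_j(x_{ij})=z_{ij}$ for unknown strictly increasing $f_j$. If $x_{ij}$ has rank $r$ among the $nq_j$ observed entries of column $j$, let $y_{ij}$ be the expected $r$-th order statistic of $nq_j$ standard normal variables. These are the classical normal scores; a closely related transformation is used in [11].

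In both cases $y_{ij}=0$ for $j\in B_i$. The score error is $e_i=y_i-(I-J_i)z_i$.

### 2.2 The MissGlasso objective

For $K\succ0$, $S=K^{-1}$ and vectors $u_1,\dots,u_n$, let

$$\mathcal L_u(K)=\mathbb E_n\big[\log\det S_{A_iA_i}+u_{i,A_i}^T(S_{A_iA_i})^{-1}u_{i,A_i}\big],\qquad F(K)=\mathcal L_y(K)+\lambda\|K\|_1, \tag{2}$$

where $\lambda>0$. MissGlasso is the global minimizer of $F$. By Schur complements,

$$\mathcal L_u(K)=-\log\det K+\mathbb E_n\Big[\log\det K_{B_iB_i}+\min_{x:\,x_{A_i}=u_{i,A_i}}x^TKx\Big]. \tag{3}$$

Let $C_i(K)$ be $(K_{B_iB_i})^{-1}$ padded with zeros to size $p\times p$, and let $P_i(K)=I-C_i(K)K$. The minimum in (3) is attained at the imputed vector $P_i(K)u_i$. The gradient of $\mathcal L_u$ is

$$G_u(K)=\mathbb E_n\,P_i(K)(u_iu_i^T-K^{-1})P_i(K)^T. \tag{4}$$

We call $K$ *stationary* if

$$G_y(K)+\lambda Z=0\quad\text{for some subgradient } Z \text{ of } \|\cdot\|_1 \text{ at } K. \tag{5}$$

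We will use three identities. First, since $C_iKC_i=C_i$,

$$P_iSP_i^T=P_iS=S-C_i,\qquad Q_i:=KP_i=(S_{A_iA_i})^{-1}\ \text{padded with zeros}. \tag{6}$$

Second, if $K_\circ\succ0$ and $D=K-K_\circ$, then

$$P_i(K)=(I-C_i(K)D)\,P_i(K_\circ)=(I+C_i(K_\circ)D)^{-1}P_i(K_\circ). \tag{7}$$

Indeed, $P_i(K)J_i=0$ gives $P_i(K)=P_i(K)P_i(K_\circ)$, and $J_iK_\circ P_i(K_\circ)=0$ then gives the first form. The second follows from the resolvent identity on $B_i$.

Third, for $K\in\mathcal U(M)$,

$$C_i(K)=M^{-1}\sum_{l\ge0}\big(J_i(I-K/M)\big)^lJ_i. \tag{8}$$

Partial sums of (8) have spectral norm at most $M$, and the tail $l\ge L$ has spectral norm at most $M(1-M^{-2})^L$. Replacing $J_i$ by $I$ gives the same expansion for $K^{-1}$.

### 2.3 The EM algorithm

Let $\mathrm{GL}(\Gamma)=\operatorname{argmin}_{K\succ0}\{\langle\Gamma,K\rangle-\log\det K+\lambda\|K\|_1\}$ denote the graphical lasso.

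**Algorithm 1** EM for MissGlasso [18]

1. **Input:** $y_1,\dots,y_n$, $\lambda$, $K_0\succ0$. For $t=0,1,\dots$ repeat steps 2 and 3.
2. **E-step:** $\hat\Gamma(K_t)=\mathbb E_n[P_i(K_t)y_iy_i^TP_i(K_t)^T+C_i(K_t)]$.
3. **M-step:** $K_{t+1}=\mathrm{GL}(\hat\Gamma(K_t))$.

For $u=y$, the average in (3) is concave in $K$ with gradient $\hat\Gamma(K)=K^{-1}+G_y(K)$. Hence a step strictly decreases $F$ unless $K_t$ is a fixed point, and the fixed points are the stationary points. The update is continuous. So if the iterates stay in a compact set of positive definite matrices, all their limit points are stationary [21].

The same holds when the M-step is restricted to $\mathcal U(M)$. The fixed points are then the *constrained stationary points*, at which $\langle G_y(K)+\lambda Z,K'-K\rangle\ge0$ for some subgradient $Z$ and all $K'\in\mathcal U(M)$.

We consider two starting points. The *mean-imputation start* is $\mathrm{GL}(\mathbb E_ny_iy_i^T)$. The *plug-in start* is $\mathrm{GL}(\hat S)$ with $\hat S_{jk}=\mathbb E_n[y_{ij}y_{ik}]/q_{jk}$, as in [9].

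## 3 Theoretical Analysis

Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $M$ and $\gamma$ and may change from line to line. All the probability we need is in the following lemma. Its event does not depend on $K$ or $\lambda$, which is why the data can be reused across iterations.

Let $\xi_i=P_i(\Omega)z_i$ be the imputation under the true model. By (6) its covariance is $\Xi_i=\Sigma-C_i(\Omega)$. Put $H_i=\xi_i\xi_i^T-\Xi_i$ and $\bar C_{ab}=\max_i|C_i(\Omega)_{ab}|$.

**Lemma 3.1** *Let $\Omega\in\mathcal U(M)$. With probability at least $1-p^{-2}$, for all $l\ge0$ and all indices,*

$$\Big|\mathbb E_n\,(H_i)_{jk}\prod_{r=1}^l(J_i)_{a_ra_r}\Big|\le C(l+1)\eta, \tag{9}$$

$$\Big|\mathbb E_n\,(H_i)_{jk}\prod_{r=1}^lC_i(\Omega)_{a_rb_r}\Big|\le C(l+1)\eta\prod_{r=1}^l\bar C_{a_rb_r}, \tag{10}$$

$$\mathbb E_n\,e_{ij}^2\le C\eta^2. \tag{11}$$

*Proof:* Each $(H_i)_{jk}$ is a centered product of two Gaussian variables of variance at most $M$. For fixed weights $|\omega_i|\le1$, Bernstein's inequality gives

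$$|\mathbb E_n\,\omega_i(H_i)_{jk}|\le C\big(\sqrt{t/n}+t/n\big)$$

except with probability $2e^{-t}$. For a given $l$, (9) and (10) involve at most $2p^{2l+2}$ such averages. Take $t=(3l+8)\log p$ and use $\eta\le1$. The failure probabilities sum over $l$ to at most $8p^{-6}\le p^{-2}/2$.

In the Gaussian case $e_i=0$. In the copula case let $m=nq_j$, and let $\zeta\in\mathbb R^m$ be the sorted vector of the $z_{ij}$ with $j\in A_i$. Then $\sum_ie_{ij}^2=\|\zeta-\mathbb E\zeta\|_2^2$.

The quantile formula for the Wasserstein distance gives $\sum_r\operatorname{Var}\zeta_r\le m\,\mathbb EW_2^2(\mu_m,\mu)$, where $\mu=N(0,1)$ and $\mu_m$ is the empirical measure of $m$ draws from it. By [3, Section 6], $\mathbb EW_2^2(\mu_m,\mu)\le C(\log\log m)/m$ for $m\ge3$. Since $m\le e^p$, we get $\mathbb E\|\zeta-\mathbb E\zeta\|_2\le C\sqrt{\log p}$, which is also clear for $m\le2$.

Sorting is 1-Lipschitz. By Gaussian concentration, $\|\zeta-\mathbb E\zeta\|_2$ exceeds its mean by $\sqrt{8\log p}$ with probability at most $p^{-4}$. A union bound over $j$ proves (11). ∎

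### 3.1 The Global Optimum

The first theorem is deterministic. Let $\phi(t)=t-1-\log t\ge0$.

**Theorem 1** *Let $|y_{ij}|\le Y$ with $Y\ge1$, and let $q_j\ge\gamma$ for all $j$. Suppose there are distinct columns $h_1,\dots,h_n$ with $h_i\in B_i$.*

*(a) For every $\lambda>0$, $F$ has a global minimizer. With $\sigma=2npY^2\max(\lambda,1/\lambda)$, every global minimizer $\hat K$ satisfies*

$$\Delta(\hat K):=\lambda\sum_{j\ne k}|\hat K_{jk}|+\sum_jq_j\,\phi\Big(\frac{\lambda\hat K_{jj}}{q_j}\Big)\le3n\log\sigma+4. \tag{12}$$

*(b) Let $Y\le p$, and let $\Omega\in\mathcal U(M)$ have at least $\beta p$ off-diagonal entries of magnitude at least $\beta>0$. There is $c=c(M,\gamma,\beta)>0$ such that, if $n\log p\le cp$, then $\|\hat K-\Omega\|_F^2\ge cp$ for every $\lambda>0$ and every global minimizer $\hat K$.*

When $n\log\sigma\ll p$, (12) says that $\lambda\hat K$ is close, on average over rows, to $\operatorname{diag}(q_j)$. That matrix does not depend on the observed values at all.

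*Proof:* We have $(S_{A_iA_i})^{-1}\preceq K_{A_iA_i}$. Hadamard's inequality therefore gives $\log\det S_{A_iA_i}\ge-\sum_{j\in A_i}\log K_{jj}$. Dropping the quadratic term in (2) yields

$$F(K)\ge\sum_jm_j+\Delta(K),\qquad m_j=q_j\big(1+\log(\lambda/q_j)\big). \tag{13}$$

On a sublevel set of $F$, (13) bounds $K$ from above, and hence $S$ from below. Since every column is observed somewhere, the log-determinants in (2) then bound each $S_{jj}$ from above. So sublevel sets are compact and a minimizer exists.

We now construct a matrix that nearly attains $\sum_jm_j$. Let $\mathcal H=\{h_1,\dots,h_n\}$, and define $K^\dagger$ by

$$x^TK^\dagger x=\sum_{i=1}^ng_i^2+\sum_{j\notin\mathcal H}\frac{q_j}\lambda\Big(x_j-\sum_{i=1}^ng_iy_{ij}\Big)^2,\qquad g_i=x_{h_i}/\sigma.$$

In this model, variable $h_i$ has variance $\sigma^2$ and acts as a factor whose loading vector is sample $i$. An observed value of ordinary size switches the factor off. A missing value leaves it free.

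We have $\det K^\dagger=\sigma^{-2n}\prod_{j\notin\mathcal H}(q_j/\lambda)$. The block of $K^\dagger$ outside $\mathcal H$ is $\operatorname{diag}(q_j/\lambda)$. Entries between $\mathcal H$ and its complement have magnitude at most $Y/(\lambda\sigma)$. The block on $\mathcal H$ has absolute row sums at most $(1+npY^2/\lambda)/\sigma^2\le1/\sigma$. We bound the three parts of $F(K^\dagger)$ using (3).

- The penalty is at most $\sum_{j\notin\mathcal H}q_j+2npY/\sigma+\lambda n/\sigma\le\sum_{j\notin\mathcal H}q_j+2$.
- Apply Hadamard's inequality to $K^\dagger_{B_iB_i}$, and use $K^\dagger_{hh}\le1$ on $\mathcal H$. The log-determinants contribute at most $2n\log\sigma+\sum_{j\notin\mathcal H}q_j\log(\lambda/q_j)$.
- In sample $i$, impute $\sigma$ at $h_i$ and zero at the other missing entries. This gives $x^TK^\dagger x=1+y_{i,\mathcal H}^TK^\dagger_{\mathcal H\mathcal H}\,y_{i,\mathcal H}\le1+nY^2/\sigma\le2$.

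Hence $F(K^\dagger)\le\sum_{j\notin\mathcal H}m_j+2n\log\sigma+4$. Since $-m_j\le\log\sigma$, comparison with (13) proves (a).

For (b), suppose $\|\hat K-\Omega\|_F^2<cp$ with $c\le\min(1,\beta^3/8)$. Then at least $p/2$ diagonal entries of $\hat K$ are at most $2M$. Also, at least $\beta p/2$ off-diagonal entries have magnitude at least $\beta/2$. Since $\phi(t)\ge(\log(1/t)-1)_+$,

$$\Delta(\hat K)\ge\frac{\lambda\beta^2p}4+\frac{\gamma p}2\Big(\log\frac\gamma{2M\lambda}-1\Big)_+\ge c'p\,(1+|\log\lambda|)$$

for some $c'=c'(M,\gamma,\beta)>0$. As $n,Y\le p$, the right side of (12) is at most $21\,n(\log p)(1+|\log\lambda|)$. This is a contradiction once $c<c'/21$. ∎

The bound (12) also holds if a mean vector is estimated jointly with $K$, because (13) discards the quadratic term.

### 3.2 Bounded Stationary Points

The matrix $K^\dagger$ is extremely ill conditioned. We now show that inside $\mathcal U(M)$ the objective has no bad stationary points. Let $D=K-K_\circ$. Moving $K^{-1}$ straight toward $K_\circ^{-1}$ moves $K$ in the direction $-(D+DK_\circ^{-1}D)$. The next lemma uses a truncated form of this direction.

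**Lemma 3.2** *Assume (1). There is $L=L(M,\gamma)$ with the following property. Let $K,K_\circ\in\mathcal U(M)$ and $D=K-K_\circ$. For any vectors $u_i$, put $H_i^\circ=P_i(K_\circ)(u_iu_i^T-K_\circ^{-1})P_i(K_\circ)^T$. Suppose that for $0\le l\le2L$ and all indices,*

$$\Big|\mathbb E_n\,(H_i^\circ)_{jk}\prod_{r=1}^l(J_i)_{a_ra_r}\Big|\le\tau. \tag{14}$$

*Then*

$$\mathbb E_n\|DP_i(K_\circ)u_i\|_2^2\le M\|D\|_F^2+\tau\|D\|_{1,2}^2. \tag{15}$$

*Moreover, there is a symmetric $\tilde S$ with $\|\tilde S\|_{L_1}\le C$ such that both $\langle G_u(K),D+D\tilde SD\rangle$ and $\mathcal L_u(K)-\mathcal L_u(K_\circ)$ are at least*

$$\langle G_u(K_\circ),D\rangle+c\|D\|_F^2-C\tau\|D\|_{1,2}^2. \tag{16}$$

*There is $\delta_0=\delta_0(M)>0$ such that one may take $\tilde S=0$ when $\gamma\ge1-\delta_0$.*

*Proof:* Write $S_\circ=K_\circ^{-1}$ and $E=S_\circ-K^{-1}$. The matrices $C_i,P_i,Q_i$ are evaluated at $K$. Constants written $C_M$ depend only on $M$.

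By (6), $P_i(K_\circ)S_\circ P_i(K_\circ)^T\preceq MI$. Together with the case $l=0$ of (14), this gives (15).

Let $\tilde S$ and $\tilde C_i$ be the partial sums over $l<L$ of (8), for $S_\circ$ and $C_i$ respectively. Their errors in spectral norm are at most $\epsilon=M(1-M^{-2})^L$. Put $V=D+D\tilde SD$. By (4) and (7),

$$G_u(K)=T+\mathbb E_n(I-C_iD)H_i^\circ(I-DC_i),\qquad T=\mathbb E_nP_iEP_i^T.$$

Since $\mathbb E_nH_i^\circ=G_u(K_\circ)$, multiplying out gives

$$\langle G_u(K),V\rangle=\langle T,V\rangle+\langle G_u(K_\circ),D\rangle+\mathbb E_n\operatorname{tr}(H_i^\circ D\Psi_iD),$$

where $\Psi_i=-2C_i+C_iDC_i+(I-C_iD)\tilde S(I-DC_i)$.

*The first term.* We have $D+DS_\circ D=KEK$ and $D=KEK_\circ$. By (6) and (1),

$$\langle T,KEK\rangle=\mathbb E_n\operatorname{tr}(Q_iEQ_iE)\ge M^{-2}\,\mathbb E_n\|E_{A_iA_i}\|_F^2\ge\gamma M^{-2}\|E\|_F^2\ge\gamma M^{-6}\|D\|_F^2. \tag{17}$$

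Also $\|T\|_F\le C_M\|D\|_F$ and $\|V-KEK\|_F\le2M\epsilon\|D\|_F$. Thus $\langle T,V\rangle\ge(\gamma M^{-6}-C_M\epsilon)\|D\|_F^2$.

*The last term.* Let $\tilde\Psi_i$ be $\Psi_i$ with $\tilde C_i$ in place of $C_i$, so that $\|\Psi_i-\tilde\Psi_i\|\le C_M\epsilon$. By (15), this replacement changes the last term by at most $C_M\epsilon(\|D\|_F^2+\tau\|D\|_{1,2}^2)$.

The matrix $\tilde\Psi_i$ is a sum of products $U_0J_iU_1\cdots J_iU_l$ with $l\le2L$. The factors $U_r$ do not depend on $i$. Their $L_1$ norms, and the number of products, are bounded in terms of $M$ and $L$. Expanding in entries and applying (14),

$$\big|\mathbb E_n\operatorname{tr}(H_i^\circ DU_0J_iU_1\cdots J_iU_lD)\big|\le\tau\,\mathbf 1^T|D||U_0|\cdots|U_l||D|\mathbf 1\le\tau\|D\|_{1,2}^2\prod_r\|U_r\|_{L_1}.$$

Consequently,

$$\big|\mathbb E_n\operatorname{tr}(H_i^\circ D\Psi_iD)\big|\le C_M\epsilon\|D\|_F^2+C(M,L)\,\tau\|D\|_{1,2}^2. \tag{18}$$

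Choosing $L$ large gives the bound (16) for $\langle G_u(K),V\rangle$.

*The likelihood difference.* Let $x=P_i(K_\circ)u_i$, so that $J_iKx=J_iDx$. Completing the square in the missing coordinates shows that the minima in (3) at $K$ and at $K_\circ$ differ by $x^T(D-DC_iD)x$. Hence

$$\mathcal L_u(K)-\mathcal L_u(K_\circ)=\mathbb E_n\sum_r\phi(b_{ir})+\langle G_u(K_\circ),D\rangle-\mathbb E_n\operatorname{tr}(H_i^\circ DC_iD),$$

where $b_{ir}\in[M^{-2},M^2]$ are the eigenvalues of $(S_{A_iA_i})^{-1}(S_\circ)_{A_iA_i}$. On this interval $\phi(b)\ge(b-1)^2/(2M^4)$. Also $\sum_r(b_{ir}-1)^2=\operatorname{tr}(Q_iEQ_iE)$. So (17) bounds the first term from below. The proof of (18) applies with $C_i$ in place of $\Psi_i$, and (16) follows for large $L$.

*The case $\tilde S=0$.* We have $E-P_iEP_i^T=C_iKE+P_iEKC_i$, with $C_i=J_iC_iJ_i$. Since $\mathbb E_n\|J_iKE\|_F^2\le(1-\gamma)\|KE\|_F^2$, it follows that $\|E-T\|_F\le C_M\sqrt{1-\gamma}\,\|D\|_F$. Also

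$$\langle E,D\rangle=\operatorname{tr}(S_\circ DK^{-1}D)\ge M^{-2}\|D\|_F^2.$$

So $\langle T,D\rangle\ge\|D\|_F^2/(2M^2)$ when $1-\gamma$ is small. The bound (18) remains valid with $\tilde S=0$. ∎

**Theorem 2** *Assume (1) and $\Omega\in\mathcal U(M)$, in either the Gaussian or the copula case. There are constants $C_0,C,c>0$, depending only on $M$ and $\gamma$, such that with probability at least $1-p^{-2}$ the following hold for all $\lambda\ge C_0\eta$.*

*(a) Every stationary point $K\in\mathcal U(M)$ satisfies $\|K-\Omega\|_F^2\le C\lambda p$.*

*(b) If in addition $K$ and $\Omega$ have at most $c/\lambda$ nonzero entries per row, then $\|K-\Omega\|_F^2\le C\lambda^2s$.*

*(c) Every minimizer $K$ of $F$ over $\mathcal U(M)$ satisfies $\|K-\Omega\|_F^2\le C\lambda^2s$. If $\gamma\ge1-\delta_0(M)$, so does every constrained stationary point, and hence every limit point of EM with M-step restricted to $\mathcal U(M)$, from any start.*

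At $\lambda=C_0\eta$, the bound in (b) and (c) is the complete-data rate $s\log p/n$ of [17].

*Proof:* Work on the event of Lemma 3.1. Apply Lemma 3.2 with $K_\circ=\Omega$ and $u=z$. By (9) we may take $\tau=C\eta$, and $\|G_z(\Omega)\|_\infty\le\lambda/2$ for large $C_0$. Let $D=K-\Omega$ and $V=D+D\tilde SD$.

We first replace $z$ by $y$. We have $P_iy_i=P_iz_i+P_ie_i$, and (7) gives

$$VP_i(K)z_i=(I+D\tilde S)(I-DC_i(K))D\xi_i.$$

So the replacement changes $\langle G_z(K),V\rangle$ by at most $C\,\mathbb E_n(\|e_i\|_2\|D\xi_i\|_2+\|e_i\|_2^2)$. The same bound holds for the likelihood difference, because $(D-DC_iD)\xi_i=(I-DC_i)D\xi_i$. By (11), (15) and Young's inequality, this change is at most

$$\tfrac c2\|D\|_F^2+C\eta\|D\|_{1,2}^2+Cp\eta^2,$$

with $c$ as in (16).

For any subgradient $Z$ at $K$,

$$\langle Z,D\rangle\ge\|K\|_1-\|\Omega\|_1\ge\|D\|_1-2\|D_{\mathcal S}\|_1,\qquad|\langle Z,D\tilde SD\rangle|\le\|\tilde S\|_{L_1}\|D\|_{1,2}^2.$$

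Pairing (5) with $V$ therefore gives

$$\tfrac c2\|D\|_F^2+\tfrac\lambda2\|D\|_1\le2\lambda\|D_{\mathcal S}\|_1+\big(C\eta+\lambda\|\tilde S\|_{L_1}\big)\|D\|_{1,2}^2+Cp\eta^2. \tag{19}$$

For (a), use $\|D_{\mathcal S}\|_1\le2Mp$ and $\|D\|_{1,2}^2\le4M^2p$.

For (b), suppose both matrices have at most $m$ nonzero entries per row. Then $\|D\|_{1,2}^2\le2m\|D\|_F^2$, so this term is absorbed on the left when $\lambda m$ is small. Conclude using $\|D_{\mathcal S}\|_1\le\sqrt s\|D\|_F$ and $p\le s$.

For (c), a constrained minimizer satisfies $F(K)\le F(\Omega)$, and a constrained stationary point satisfies $\langle G_y(K)+\lambda Z,D\rangle\le0$. In each case the corresponding part of Lemma 3.2 gives (19) with $\tilde S=0$. For large $C_0$ we have $C\eta\|D\|_{1,2}^2\le2MC\eta\|D\|_1\le\frac\lambda2\|D\|_1$. Conclude as in (b). ∎

### 3.3 Convergence of EM

It remains to show that the unconstrained objective has a bounded stationary point, and that Algorithm 1 does not escape toward the global optimum. This requires control of every row of the error.

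Let $\operatorname{dist}$ be the distance in the graph of $\Omega$. Fix a function $v\ge1$ with $r^{-1}\log v(r)\to0$, and assume *subexponential growth*:

$$|\{k:\operatorname{dist}(j,k)\le r\}|\le v(r)\qquad\text{for all } j \text{ and } r\ge0. \tag{20}$$

Examples are banded graphs of fixed bandwidth and subgraphs of lattices of fixed dimension. The algorithm is not told the geometry. In this subsection constants may also depend on $v$.

Let $\kappa=\min(\gamma,1/2)M^{-4}$, and define the missing-information operator

$$\mathcal M(D)=\Sigma D\Sigma-\mathbb E_n\,\Xi_iD\Xi_i.$$

The next lemma turns its contraction in a Euclidean norm into a contraction of row sums, even in the presence of the $\ell_1$ penalty.

**Lemma 3.3** *Assume (1), (20) and $\Omega\in\mathcal U(M)$. There is a norm on symmetric matrices, with $M^{-1}\|D\|_{L_1}\le\|D\|_*\le C\|D\|_{L_1}$, that has the following property. If symmetric $D,D',R,X$ satisfy*

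$$\Sigma D'\Sigma=\mathcal M(D)+R-X,\qquad\|X\|_\infty\le2\lambda,\qquad X_{ab}D'_{ab}\ge0\ \text{ for }(a,b)\notin\mathcal S, \tag{21}$$

*then $\|D'\|_*\le(1-\kappa/2)\|D\|_*+C(\|R\|_{L_1}+\lambda)$.*

*Proof:* For any square matrix $U$, put $\|U\|_\Sigma=\|\Sigma^{1/2}U\Sigma^{1/2}\|_F$. By (6), $0\preceq\Xi_i\preceq\Sigma$ and $\Xi_i=\Sigma Q_i(\Omega)\Sigma$. As in (17),

$$\|U\|_\Sigma^2\ge\mathbb E_n\langle U,\Xi_iU\Xi_i\rangle\ge\gamma M^{-2}\|\Sigma U\Sigma\|_F^2\ge\kappa\|U\|_\Sigma^2.$$

Since $\mathcal M$ is self-adjoint, this gives $|\langle U',\mathcal M(U)\rangle|\le(1-\kappa)\|U\|_\Sigma\|U'\|_\Sigma$.

For small $\epsilon>0$, let $w_j(a)=e^{-\epsilon\operatorname{dist}(j,a)}$ and $W_j=\operatorname{diag}(w_j)$. Define $\Omega^{(j)}$ by multiplying $\Omega_{ab}$ by $w_j(a)/w_j(b)$ within the component of $j$, leaving the other entries unchanged. Then $W_j\Omega=\Omega^{(j)}W_j$ and $\|\Omega^{(j)}-\Omega\|\le(e^\epsilon-1)M$. Inverting this relation on the whole index set and on each block $B_i$ gives

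$$W_j\Sigma=\Sigma^{(j)}W_j,\qquad W_j\Xi_i=\Xi_i^{(j)}W_j,$$

for matrices with $\|\Sigma^{(j)}-\Sigma\|\le C_M\epsilon$ and $\|\Xi_i^{(j)}-\Xi_i\|\le C_M\epsilon$.

Fix $j,k$, and put $U=W_jDW_k$ and $U'=W_jD'W_k$. Multiply (21) by $W_j$ on the left and $W_k$ on the right, and pair with $U'$. The sign condition lets us discard $X$ outside $\mathcal S$. Let $\bar R=|R|+2\lambda\mathbf 1_{\mathcal S}$, where $\mathbf 1_{\mathcal S}$ is the indicator matrix of $\mathcal S$. We obtain

$$(1-C_M\epsilon)\|U'\|_\Sigma^2\le(1-\kappa+C_M\epsilon)\|U\|_\Sigma\|U'\|_\Sigma+M\|W_j\bar RW_k\|_F\|U'\|_\Sigma.$$

Fix $\epsilon$ small in terms of $M$ and $\kappa$. Then

$$\|U'\|_\Sigma\le(1-\kappa/2)\|U\|_\Sigma+2M\|W_j\bar RW_k\|_F.$$

Define $\|D\|_*=\max_j\sum_k\|W_jDW_k\|_\Sigma$. By (20), $\sum_aw_j(a)\le\Lambda:=\sum_{r\ge0}v(r)e^{-\epsilon r}<\infty$. Hence

$$\sum_k\|W_j\bar RW_k\|_F\le\sum_{k,a,b}w_j(a)\bar R_{ab}w_k(b)\le\Lambda^2\big(\|R\|_{L_1}+2\lambda v(1)\big).$$

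Summing over $k$ and maximizing over $j$ proves the contraction. The same computation gives $\|D\|_*\le M\Lambda^2\|D\|_{L_1}$. The lower bound on $\|D\|_*$ follows from $\|W_jDW_k\|_\Sigma\ge|D_{jk}|/M$. ∎

**Theorem 3** *Assume (1), (20) and $\Omega\in\mathcal U(M)$, in either the Gaussian or the copula case. There are positive constants $C_0,C,c,r_1,\lambda_0$, depending only on $M,\gamma,v$, such that with probability at least $1-p^{-2}$ the following hold for all $\lambda\in[C_0\eta,\lambda_0]$.*

*(a) $F$ has a local minimizer $K^*$ with at most $C$ nonzero entries per row and $\|K^*-\Omega\|_{L_1}\le C\lambda$. It is the only stationary point in $\mathcal U(2M)$ with at most $c/\lambda$ nonzero entries per row.*

*(b) If $\|K_0-\Omega\|_{L_1}\le r_1$, then Algorithm 1 converges to $K^*$, and*

$$\|K_t-\Omega\|_{L_1}\le C\big((1-\kappa/4)^t+\lambda\big)\qquad\text{for all } t.$$

*(c) The condition in (b) holds for $K_0=\mathrm{GL}(\hat S)$ whenever $\hat S$ is symmetric with $\|\hat S-\Sigma\|_\infty\le\lambda$, and in particular for the plug-in start. It holds for the mean-imputation start if $\gamma\ge1-\delta_1$, where $\delta_1>0$ depends only on $M$ and $v$.*

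The range of $\lambda$ is nonempty as soon as $n\ge(C_0/\lambda_0)^2\log p$.

*Proof:* Work on the event of Lemma 3.1. We take $C_0$ large and $\lambda_0$ small as needed.

*Step 1: the E-step.* In (8) with $K=\Omega$, the $(j,k)$ entry of the $l$-th term vanishes for $l<\operatorname{dist}(j,k)$. So $\bar C_{jk}$ and $|\Sigma_{jk}|$ are at most $M(1-M^{-2})^{\operatorname{dist}(j,k)}$. By (20), $\|\bar C\|_{L_1}$ and $\|\Sigma\|_{L_1}$ are bounded by some $C_1=C_1(M,v)$.

Let $K=\Omega+D$ with $\|D\|_{L_1}\le r_0:=1/(2C_1)$, and write $P_i=P_i(K)$. By (7), $P_i=R_iP_i(\Omega)$ with $R_i=\sum_{l\ge0}(-C_i(\Omega)D)^l$. Entrywise,

$$|R_i-I|\le\sum_{l\ge1}(\bar C|D|)^l. \tag{22}$$

The right side does not depend on $i$, and its $L_1$ norm is at most $2C_1\|D\|_{L_1}$.

With $E=\Sigma-K^{-1}$, we have

$$\hat\Gamma(K)=\Sigma-U+N,\qquad U=E-\mathbb E_nP_iEP_i^T,\qquad N=\mathbb E_nP_i(y_iy_i^T-\Sigma)P_i^T.$$

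We claim that

$$\|U-\mathcal M(D)\|_{L_1}\le C\|D\|_{L_1}^2,\qquad\|N\|_\infty\le C\eta\le\lambda/2. \tag{23}$$

A Neumann series gives $\|E-\Sigma D\Sigma\|_{L_1}\le C\|D\|_{L_1}^2$. The first bound then follows from (22) and $P_i(\Omega)\Sigma=\Xi_i$.

For the second bound, first put $z_i$ in place of $y_i$. Then $N$ becomes

$$\mathbb E_nR_iH_iR_i^T=\sum_{l,l'\ge0}(-1)^{l+l'}\,\mathbb E_n(C_i(\Omega)D)^lH_i(DC_i(\Omega))^{l'}.$$

Expand in entries and apply (10). Each entry is at most $\sum_{l,l'}C(l+l'+1)\eta\,2^{-l-l'}\le C\eta$.

Next, by (22), the matrices $|P_i|$ and $|R_i|$ are dominated entrywise by a single matrix of bounded $L_1$ norm. Minkowski's inequality, (11) and (9) therefore give

$$\mathbb E_n(P_ie_i)_j^2\le C\eta^2,\qquad\mathbb E_n(R_i\xi_i)_j^2\le C,\qquad\mathbb E_n\big((R_i-I)\xi_i\big)_j^2\le C\|D\|_{L_1}^2. \tag{24}$$

Since $P_iy_i=R_i\xi_i+P_ie_i$, the Cauchy–Schwarz inequality completes the proof of (23).

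*Step 2: the M-step.* Let $U,N$ be any symmetric matrices with $\|N\|_\infty\le\lambda$ and $\|U\|_{L_1}+\lambda\le c_1$, for a small constant $c_1$. We claim that $K'=\mathrm{GL}(\Sigma-U+N)$ exists and that $D'=K'-\Omega$ satisfies

$$\|D'\|_{L_1}\le C(\|U\|_{L_1}+\lambda)\le r_0. \tag{25}$$

For $\theta\in[0,1]$, replace $(U,N,\lambda)$ by $(\theta U,\theta N,\theta\lambda)$. The objective of the M-step is strictly convex. For $c_1\le1/(2M)$ it is at least $\operatorname{tr}(K)/(2M)-\log\det K$. So its minimizer $\Omega+D'_\theta$ exists, is unique and is continuous in $\theta$, with $D'_0=0$.

As long as $\|D'_\theta\|_{L_1}\le r_0$, the optimality condition reads

$$\Sigma D'_\theta\Sigma=\theta U+R'-X,\qquad X=\theta(N+\lambda Z'),\qquad\|R'\|_{L_1}\le C\|D'_\theta\|_{L_1}^2, \tag{26}$$

where $Z'$ is a subgradient at the minimizer. Outside $\mathcal S$ we have $Z'_{ab}(D'_\theta)_{ab}=|(D'_\theta)_{ab}|$, so $X$ satisfies the conditions in (21). Lemma 3.3 with $D=0$ gives

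$$\|D'_\theta\|_{L_1}\le C_2\big(\|U\|_{L_1}+\lambda+\|D'_\theta\|_{L_1}^2\big).$$

Let $r'=\min(r_0,1/(2C_2))$, and take $c_1<r'/(2C_2)$. Then $\|D'_\theta\|_{L_1}\le r'$ implies $\|D'_\theta\|_{L_1}\le2C_2(\|U\|_{L_1}+\lambda)<r'$. By continuity the norm never reaches $r'$, which proves (25).

*Step 3: contraction.* Let $\mathcal B=\{K:\|K-\Omega\|_*\le r\}$, with $r$ so small that $\mathcal B\subset\mathcal U(2M)$ and Steps 1 and 2 apply on $\mathcal B$. Let $\Omega+D'$ be the EM update of $\Omega+D\in\mathcal B$.

By (23) and (25), $\|D'\|_{L_1}\le C(\|D\|_{L_1}+\lambda)$. So (26) at $\theta=1$ has the form (21), with $\|R\|_{L_1}\le C(\|D\|_{L_1}^2+\lambda^2)$. For $r$ small enough, Lemma 3.3 gives

$$\|D'\|_*\le(1-\kappa/4)\|D\|_*+C_3\lambda. \tag{27}$$

Take $\lambda_0\le\kappa r/(8C_3)$. Then EM maps $\mathcal B$ into itself. Choose $r_1$ so that $\mathcal B$ contains the $L_1$ ball of radius $r_1$ about $\Omega$. Iterating (27) proves the error bound in (b).

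*Step 4: a sparse local minimizer.* By (27), every fixed point in $\mathcal B$ has $\|D\|_*\le4C_3\lambda/\kappa\le r/2$. Let $K^*$ minimize $F$ over $\mathcal B$. Its EM update lies in $\mathcal B$ and so cannot decrease $F$. Thus $K^*$ is a fixed point. It is therefore interior to $\mathcal B$, and it is a local minimizer of $F$.

At any fixed point in $\mathcal B$, (5) reads $\mathbb E_nP_iEP_i^T=-N-\lambda Z$. The left side has $L_1$ norm at most $C\lambda$. By (23), the right side has magnitude at least $\lambda/2$ wherever the fixed point is nonzero. So each row of the fixed point has at most $2C$ nonzero entries.

*Step 5: uniqueness and convergence.* We apply Lemma 3.2 in $\mathcal U(2M)$ with $K_\circ=K^*$ and $u=y$. By (24), for each $j$,

$$\mathbb E_n\big(P_i(K^*)y_i-\xi_i\big)_j^2\le C\lambda^2.$$

Also $\|(K^*)^{-1}-C_i(K^*)-\Xi_i\|\le C\lambda$. Hence $\mathbb E_n|(H_i^\circ-H_i)_{jk}|\le C\lambda$, and (9) gives (14) with $\tau=C\lambda$.

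Let $K\in\mathcal U(2M)$ be stationary with at most $m$ nonzero entries per row, and now put $D=K-K^*$. Substitute $G_y(K)=-\lambda Z$ and $G_y(K^*)=-\lambda Z^*$ in (16). Subgradients are monotone, so $\langle Z-Z^*,D\rangle\ge0$. This leaves

$$c\|D\|_F^2\le C\lambda\|D\|_{1,2}^2\le C\lambda(m+C)\|D\|_F^2.$$

So $K=K^*$ if $\lambda m$ and $\lambda_0$ are small enough, which proves (a).

By Step 4, this applies to every fixed point in $\mathcal B$. Every limit point of the iterates is such a fixed point, so $K_t\to K^*$. This completes (b).

*Step 6: the starting points.* The first claim of (c) is (25) with $U=0$. When $j,k\in A_i$, we have $(H_i)_{jk}=z_{ij}z_{ik}-\Sigma_{jk}$. Expand the indicator $(1-(J_i)_{jj})(1-(J_i)_{kk})$ and use (9) and (11). This gives

$$\big|\mathbb E_n[y_{ij}y_{ik}]-q_{jk}\Sigma_{jk}\big|\le C\eta.$$

Dividing by $q_{jk}\ge\gamma$ covers the plug-in start.

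For the mean-imputation start, apply (25) with $U_{jk}=(1-q_{jk})\Sigma_{jk}$, so that $\|U\|_{L_1}\le(1-\gamma)C_1$. The constants $c_1,C_2,r_1$ depend on $\gamma$ only through $\kappa$, which is the same for all $\gamma\ge1/2$. Hence $\delta_1$ can be chosen from $M$ and $v$ alone. ∎

Part (c) does not require $\hat S$ to be positive semidefinite. It therefore applies to the Kendall and Spearman matrices of [19] without any projection, whenever their entrywise error is at most $\lambda$.

## 4 Independently Missing Entries

We now apply the theorems to the model of [19], in which each entry is missing independently with probability $\delta$.

**Corollary 4.1** *Fix $\delta\in(0,1)$, $M$, $v$ and $\beta>0$. Let $\Omega\in\mathcal U(M)$ satisfy (20) and have at least $\beta p$ nonzero off-diagonal entries, all of magnitude at least $\beta$. Let $p\to\infty$ with $\log p\ll n\ll p/\log p$. In both the Gaussian and the copula case, the following hold with probability tending to one, with constants depending only on $\delta,M,v,\beta$.*

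*(i) For every $\lambda>0$, every global minimizer $\hat K$ of $F$ satisfies $p^{-1}\|\hat K-\Omega\|_F^2\ge c$.*

*(ii) For $\lambda=C_0\eta$, EM from the plug-in start converges to a local minimizer $K^*$ with $\|K^*-\Omega\|_{L_1}\le C\eta$. Hence $p^{-1}\|K^*-\Omega\|_F^2\le C^2\log p/n$, and thresholding $K^*$ at $\beta/2$ recovers the graph.*

*Proof:* By Hoeffding's inequality, $q_{jk}\ge(1-\delta)^2-\sqrt2\,\eta$ for all $j,k$ with probability at least $1-p^{-2}$. So (1) eventually holds with $\gamma=(1-\delta)^2/2$.

Choose $h_1,h_2,\dots$ one at a time among the unused columns. This fails with probability at most $n(1-\delta)^{p-n}\to0$. Finally, $\max|y_{ij}|\le p$ with probability tending to one. Now apply Theorems 1 and 3. ∎

A simple instance is $\Sigma_{jk}=2^{-|j-k|}$ with the variables in unknown order. It satisfies the hypotheses with $M=3$, $v(r)=2r+1$ and $\beta=2/3$. In this regime, replacing EM by an exact optimizer turns a consistent procedure into an inconsistent one.

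## 5 Conclusions

We have separated MissGlasso as an estimator from MissGlasso as an algorithm. Missing entries let a few variables act as latent factors that memorize the sample at almost no cost in $\ell_1$ norm. Under the conditions of Theorem 1, this makes the global optimum inconsistent when $p\gg n\log p$. For well-conditioned models with bounded row sums, all stationary points that obey the same bounds are accurate. On graphs of subexponential growth, EM from a plug-in start reaches the unique sparse one using order $\log p$ samples.

The results have three limits. First, the constants are not optimized. They can be exponential in a power of $M$, and we do not recover the explicit factor $1/(1-\delta)$ of [19]. Second, convergence of unconstrained EM is proved only under (20). Third, convergence from mean imputation is proved only for a small missing fraction. Outside these cases, Theorem 2 still applies to any bounded stationary point that EM returns, but we have not shown that EM returns one.

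## References

[1] T. W. Anderson. Asymptotically efficient estimation of covariance matrices with linear structure. *The Annals of Statistics*, 1:135–141, 1973.

[2] S. Balakrishnan, M. J. Wainwright, and B. Yu. Statistical guarantees for the EM algorithm: From population to sample-based analysis. *The Annals of Statistics*, 45:77–120, 2017.

[3] S. Bobkov and M. Ledoux. One-dimensional empirical measures, order statistics, and Kantorovich transport distances. *Memoirs of the AMS*, 261(1259), 2019.

[4] T. Cai, W. Liu, and X. Luo. A constrained $\ell_1$ minimization approach to sparse precision matrix estimation. *Journal of the American Statistical Association*, 106:594–607, 2011.

[5] J. M. Combes and L. Thomas. Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. *Communications in Mathematical Physics*, 34:251–270, 1973.

[6] S. Demko, W. F. Moss, and P. W. Smith. Decay rates for inverses of band matrices. *Mathematics of Computation*, 43:491–499, 1984.

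[7] R. Fan, B. Jang, Y. Sun, and S. Zhou. Precision matrix estimation with noisy and missing data. In *AISTATS*, 2019.

[8] J. Kiefer and J. Wolfowitz. Consistency of the maximum likelihood estimator in the presence of infinitely many incidental parameters. *The Annals of Mathematical Statistics*, 27:887–906, 1956.

[9] M. Kolar and E. Xing. Estimating sparse precision matrices from data with missing values. In *ICML*, 2012.

[10] H. Liu, F. Han, M. Yuan, J. Lafferty, and L. Wasserman. High-dimensional semiparametric Gaussian copula graphical models. *The Annals of Statistics*, 40:2293–2326, 2012.

[11] H. Liu, J. Lafferty, and L. Wasserman. The nonparanormal: Semiparametric estimation of high dimensional undirected graphs. *JMLR*, 10:2295–2328, 2009.

[12] P. Loh and M. J. Wainwright. High-dimensional regression with noisy and missing data: Provable guarantees with nonconvexity. *The Annals of Statistics*, 40:1637–1664, 2012.

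[13] P. Loh and M. J. Wainwright. Regularized M-estimators with nonconvexity: Statistical and algorithmic theory for local optima. *JMLR*, 16:559–616, 2015.

[14] G. D. Murray. Discussion of the paper by Dempster, Laird and Rubin. *Journal of the Royal Statistical Society B*, 39:27–28, 1977.

[15] S. Park, X. Wang, and J. Lim. Estimating high-dimensional covariance and precision matrices under general missing dependence. arXiv:2006.04632, 2020.

[16] P. Ravikumar, M. J. Wainwright, G. Raskutti, and B. Yu. High-dimensional covariance estimation by minimizing $\ell_1$-penalized log-determinant divergence. *Electronic Journal of Statistics*, 5:935–980, 2011.

[17] A. Rothman, P. Bickel, E. Levina, and J. Zhu. Sparse permutation invariant covariance estimation. *Electronic Journal of Statistics*, 2:494–515, 2008.

[18] N. Städler and P. Bühlmann. Missing values: Sparse inverse covariance estimation and an extension to sparse regression. *Statistics and Computing*, 22:219–235, 2012.

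[19] H. Wang, F. Fazayeli, S. Chatterjee, and A. Banerjee. Gaussian copula precision estimation with missing values. In *AISTATS*, 2014.

[20] Z. Wang, Q. Gu, Y. Ning, and H. Liu. High dimensional EM algorithm: Statistical optimization and asymptotic normality. In *NIPS*, 2015.

[21] C. F. J. Wu. On the convergence properties of the EM algorithm. *The Annals of Statistics*, 11:95–103, 1983.

[22] X. Yi and C. Caramanis. Regularized EM algorithms: A unified framework and statistical guarantees. In *NIPS*, 2015.

[23] C.-H. Zhang and T. Zhang. A general theory of concave regularization for high-dimensional sparse estimation problems. *Statistical Science*, 27:576–593, 2012.

[24] P. Zwiernik, C. Uhler, and D. Richards. Maximum likelihood estimation for linear Gaussian covariance models. *Journal of the Royal Statistical Society B*, 79:1269–1292, 2017.
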